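\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\bC}{\mathbf C}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\bigl\langle #1\bigr\rangle}
\newcommand{\toP}{\overset{\mathbb P}{\longrightarrow}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Fixed-domain asymptotics of composite likelihood estimators for
Brown--Resnick random fields: a short proof and a corrected limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
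Brown--Resnick random fields are usually fitted by composite likelihood.
Chenavier and Robert considered one realization observed at dense Poisson sites
in a fixed square. They stated a limit theorem for the estimators of scale and
smoothness built on Delaunay edges and triangles. We give a short,
self-contained proof, with the same hypotheses, rates and mode of convergence.
The limits, however, have to be corrected, and we show that the stated ones are
false. The aggregated local time must be centered by half the integral of the
reciprocal of the field, rather than by its mean, and the triplewise limits must
be divided by two. The proof represents the Gaussian increments at two or three
sites by independent variables, which allows the four estimators to be treated
at once. It also gives the constants explicitly and shows that the limits are
not Gaussian.
\end{abstract}

\noindent\textit{AMS (2020):} 62G32, 62M30, 60F05, 60J55.

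\section{Introduction}

Max-stable random fields describe spatial extremes, and Brown--Resnick fields
\cite{KSH} are the examples most often fitted to data. Their density at $m$
sites is a sum over all partitions of $m$ points. In practice one therefore
maximizes a product of bivariate or trivariate densities \cite{PRS,HD}.

This paper concerns the behaviour of such estimators when a single realization
is sampled more and more densely in a bounded window. We first recall the
earlier work and then describe what is simplified and what is corrected.

\subsection{Squared increments and local times}

The maximum of two rough Gaussian fields has the increments of one of them,
except near the set where they cross. Its quadratic variation thus carries a
correction proportional to a local time. This was shown in \cite{PR} for the
absolute value of a fractional Brownian motion, and in \cite{Robert} for a class
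of one-dimensional Brown--Resnick processes. On planar Poisson--Delaunay
triangulations, Chenavier and Robert treated one fractional Brownian field in
\cite{CRa}, by the Malliavin--Stein method. They treated the maximum of two
fields in \cite{CRb}, by Fourier analysis and covariance estimates for pairs of
Delaunay edges.

\subsection{Composite likelihood estimators under fixed-domain asymptotics}

In \cite{CR}, the same authors build on these two papers to study a
Brown--Resnick field $\eta$ on the unit square $\bC$. Their Theorem~3 states that
the normalized squared increment sums over edges and triangles converge to
$c_{V_2}L_Z$ and $c_{V_3}L_Z$. Here $L_Z$ is the total local time of the
interfaces between spectral functions. Their main result, Theorem~6, states that
the normalized errors of the pairwise ($m=2$) and triplewise ($m=3$) estimators
of $\sigma_0^2$ and $\alpha_0$ converge in probability to
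\begin{equation}\label{eq:printed}
c_{V_m}\sigma_0^2\,(L_Z-\E L_Z)
\qquad\text{and}\qquad
-c_{V_m}(L_Z-\E L_Z).
\end{equation}
We know of no other treatment of this problem.

\subsection{Contributions of the paper}

We prove the four convergences in Theorem~\ref{thm:main}. The limits are those of
\eqref{eq:printed} with $L_Z-\E L_Z$ replaced by
\[
\frac1{m-1}\Bigl(L_Z-\E[L_Z]\int_{\bC}\frac{\dd x}{\eta(x)}\Bigr),
\qquad\text{where }\E[L_Z]=\frac12 .
\]
This change cannot be avoided: by Proposition~\ref{prop:tail}, none of the four
limits in \eqref{eq:printed} is correct. The rates and the non-Gaussian behaviour
announced in \cite{CR} are confirmed. So is Theorem~3 of that paper, which we
reprove with explicit constants.

No result of \cite{CR,CRa,CRb} is used. Three devices keep the proof short.
\begin{enumerate}[(1)]
\item For $\alpha<1$ the variogram is a metric, and a metric on three points is
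that of a star-shaped tree. The Gaussian field at two or three sites can thus be
replaced by \emph{independent} variables. Edges and triangles then obey the same
formulas, and both parameters act only through the variances of these variables.
\item Replacing two spectral vectors by their maximum and their minimum bounds
all the non-leading terms of the density. The bound does not depend on the shape
of the triangle, and no bivariate Gaussian distribution function has to be
differentiated.
\item We condition on the sites and prove convergence of empirical
\emph{measures}. The triangulation enters only through a law of large numbers
and a counting bound. The random regions of the max-stable tessellation are
handled by the portmanteau theorem.
\end{enumerate}

Several ideas are borrowed. The splitting of a squared increment into a
one-trajectory term, a crossing term and a remainder is that of \cite{CR,CRb},
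after \cite{PR,Robert}. The comparison with an occupation integral through second
moments is used in \cite{CRb}. The form of the first-order score expansion is due
to \cite{CR}. Device (2) is a quantitative use of total positivity \cite{KR},
whose connection with tree metrics in H\"usler--Reiss models is studied in
\cite{REZ}.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:incr} deals with
increments and Section~\ref{sec:CL} with the estimators. The main proofs are in
Appendix~\ref{sec:proofs} and those of the lemmas in Appendix~\ref{sec:lemmas}.

\section{Preliminaries}\label{sec:prelim}

The parameter $(\sigma,\alpha)$ ranges over a compact rectangle in
$(0,\infty)\times(0,1)$. It equals its true value $(\sigma_0,\alpha_0)$ unless we
let it vary explicitly. The letters $c,C$ denote positive constants, which may
change from line to line. Maxima, minima and inequalities between vectors are
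coordinatewise, and a scalar added to a vector is added to each coordinate.

\subsection{Max-stable Brown--Resnick random fields}

Let $W$ be a continuous centered Gaussian field on $\R^2$ which vanishes at a
point $x_0$ and satisfies $\Var(W(x)-W(y))=\sigma^2|x-y|^\alpha$. Put
$\gamma(x)=\frac12\Var W(x)$. Take independent copies $W_k$ of $W$ and,
independently, the points $s_1>s_2>\cdots$ of a Poisson process with intensity
$e^{-s}\dd s$. The Brown--Resnick field $\eta$ is defined by
\[
Z_k=s_k+W_k-\gamma,\qquad M=\log\eta=\max_{k\ge1}Z_k .
\]
The family $\{Z_k\}$ is a Poisson process, whose intensity we call $\mu$. Its law
is invariant under translations of the plane \cite[Proposition~5 and
Theorem~10]{KSH}, so it does not depend on $x_0$. All our statements concern this
unlabelled family, and we choose $x_0=(5,0)$.

Let $\bC=[-\frac12,\frac12]^2$ and $\bC^+=[-1,1]^2$. On $\bC^+$ the function
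$\gamma$ is smooth and positive. By Fernique's theorem,
$\mu\{z:\max_{\bC^+}z\ge t\}=e^{-t}\,\E\max_{\bC^+}e^{W-\gamma}$ is finite. Hence
\begin{equation}\label{eq:finite}
\max_{\bC^+}Z_k\longrightarrow-\infty\quad\text{a.s. as }k\to\infty .
\end{equation}

\subsection{Delaunay triangulation}

The sites form a Poisson process $P_N$ of intensity $N$ on $\R^2$, independent of
the field. We may take $P_N=N^{-1/2}P_1$. Three scales will occur:
\[
\delta=N^{-1/2},\qquad \delta_*=\delta\log N,\qquad
\eps=\delta^{\alpha_0/2}=N^{-\alpha_0/4}.
\]
List the vertices of each Delaunay edge or triangle in lexicographic order. Let
$E_N$ and $DT_N$ be the sets of edges and triangles whose first vertex is in
$\bC$. We fix $m\in\{2,3\}$ and call \emph{simplex} an element
$e=(x_1,\dots,x_m)$ of $E_N$ if $m=2$, and of $DT_N$ if $m=3$. The number of
simplices is $n$, and their average is written
\[
\av{F_e}=\frac1n\sum_eF_e .
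\]
A simplex has a position $x_e=x_1$ and a shape $\tau_e=(e-x_e)/\delta$. Shapes
belong to the locally compact space of $m$-tuples of distinct points starting at
$0$. Let $\kappa(\tau)\ge2$ be the longest side of $\tau$ plus the reciprocal of
its shortest side, and let $\kappa_e=\kappa(\tau_e)$. Let $\nu$ be the law of the
shape of the typical edge or triangle of the triangulation of $P_1$.

\begin{lemma}\label{lem:design}
Every sequence $N\to\infty$ has a subsequence along which the following holds
almost surely.
\begin{enumerate}[(i)]
\item $|E_N|/N\to3$ and $|DT_N|/N\to2$. The empirical law of $(x_e,\tau_e)$
converges weakly to $\dd x\,\nu(\dd\tau)$, and
$\av{\kappa_e}\to\int\kappa\,\dd\nu<\infty$.
\item For large $N$, all simplices have diameter at most $\delta_*$, and
\begin{equation}\label{eq:count}
\av{(|x_e-y|\vee\delta_*)^{-p}\,\I\{|x_e-y|\le r\}}\le C_p\,r^{2-p}
\qquad(y\in\bC,\ r\ge\delta_*,\ 0<p<2).
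\end{equation}
\end{enumerate}
\end{lemma}

Convergence in probability can be checked along subsequences and conditionally on
$P_1$. We therefore regard the sites as \emph{deterministic} and satisfying (i)
and (ii). Constants may depend on this sequence of sites, but not on $N$ or $e$.

\subsection{Local time}

As in \cite{CR}, for $j<k$ let $Z_{k\setminus j}=Z_k-Z_j$ and
$\bC_{k,j}=\{x\in\bC:Z_k(x)\wedge Z_j(x)>\max_{l\ne j,k}Z_l(x)\}$. The aggregated
local time is the sum of the occupation densities at zero:
\[
L_Z=\sum_{j<k}\ \lim_{r\downarrow0}\frac1{2r}\int_{\bC_{k,j}}
\I\{|Z_{k\setminus j}(x)|\le r\}\,\dd x .
\]

\begin{lemma}\label{lem:lt}
Almost surely, the measures $(2r)^{-1}\I\{|Z_{k\setminus j}(x)|\le r\}\dd x$ on
$\bC$ converge weakly, as $r\downarrow0$, to a finite measure $L_{k,j}$ which
does not charge $\bigcup_{l\ne j,k}\{Z_l=Z_k\wedge Z_j\}$. Moreover,
$L_Z=\sum_{j<k}L_{k,j}(\bC_{k,j})$ and $\E L_Z=1/2$.
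\end{lemma}

\section{Increments of a Brown--Resnick random field}\label{sec:incr}

\subsection{A representation by independent variables}

For distinct sites $x_1,\dots,x_m$, put
\[
d_{ij}=|x_i-x_j|,\qquad d_i=\min_{j\ne i}d_{ij},\qquad
a_{ij}=\sigma d_{ij}^{\alpha/2},\qquad a=\max_{i<j}a_{ij}.
\]
Define $g_1=g_2=a_{12}^2/2$ if $m=2$, and $g_i=(a_{ij}^2+a_{il}^2-a_{jl}^2)/2$
for $\{i,j,l\}=\{1,2,3\}$ if $m=3$. In both cases $g_i+g_j=a_{ij}^2$. Set
\[
h=\Bigl(\sum_i g_i^{-1}\Bigr)^{-1},\qquad p_i=\frac h{g_i},\qquad
c_{ij}=\frac h{g_ig_j}.
\]

\begin{lemma}\label{lem:star}
Uniformly in the sites and in $(\sigma,\alpha)$,
\[
\tfrac{1-\alpha}2\,\sigma^2d_i^\alpha\le g_i\le\sigma^2d_i^\alpha,\qquad
c\,a^{-2}\le c_{ij}\le a_{ij}^{-2},\qquad
|\partial_\alpha\log g_i-\log d_i|+|\partial_\alpha^2\log g_i|\le C .
\]
\end{lemma}

In particular $g_i>0$. Thus $(W(x_i))_i$ has the same increments, in law, as a
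vector $X$ of independent centered Gaussian variables with variances $g_i$. For
$y\in\R^m$, let $\bar y=\sum_ip_iy_i$, $u_i=(y_i-\bar y)/\sqrt{g_i}$, and
\begin{gather}
Q(y)=\sum_iu_i^2=\min_{s\in\R}\sum_i\frac{(y_i-s)^2}{g_i}
=\sum_{i<j}c_{ij}(y_i-y_j)^2,\label{eq:Q}\\
H_i(y)=u_i^2-(1-p_i),\qquad H(y)=\sum_iH_i(y)=Q(y)-(m-1).\notag
\end{gather}
These functions are unchanged when a scalar is added to $y$. For $y=X$, the
variable $u_i$ has variance $1-p_i$. The vector $X-X_1$ has a density
proportional to $e^{-Q/2}$ on $\{v\in\R^m:v_1=0\}$. So $Q$ is the quadratic form
given by the inverse covariance matrix of the increments.

When the sites form a shape $\tau$, we write $G(\tau)$ for $g$ and $\cN_\tau$ for
the law of $X-X_1$. We also put
\[
c_V(\tau)=-\frac4{3\sqrt\pi}\sum_{i<j}c_{ij}a_{ij}^3,\qquad
c_{V_m}=\int c_V(\tau)\,\nu(\dd\tau)\in(-\infty,0).
\]
For instance, $c_{V_2}=-\frac{4\sigma}{3\sqrt\pi}\int d_{12}^{\alpha/2}\,\dd\nu$.

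\subsection{Limit behaviour of squared increment sums}

For a simplex $e$ and a function $z$ on the plane, let $Q_e(z)$, $H_{e,i}(z)$ and
$H_e(z)$ be the above quantities at $y=(z(x_i))_i$. Let
$v_e(z)=\eps^{-1}(z(x_i)-z(x_e))_i$. The variances attached to $e$ are
$g_e=\eps^2G(\tau_e)$, so $v_e(W)$ has law $\cN_{\tau_e}$. The squared increment
sum of \cite{CR} is $V^{(\eta)}_{m,N}=\sqrt n\,\av{H_e(M)}$. Hence part (a) below
is Theorem~3 of that paper, and our $c_{V_m}$ are its constants.

\begin{theorem}\label{thm:incr}
As $N\to\infty$:
\begin{enumerate}[(a)]
\item $\eps^{-1}\av{H_e(M)}\toP c_{V_m}L_Z$.
\item If the deterministic weights $b_e$ are uniformly bounded and
$\av{b_e^2}\to0$, then $\eps^{-1}\av{b_eH_{e,i}(M)}\toP0$ for each $i$.
\item $\av{\kappa_e(1+Q_e(M))^2}=O_\P(1)$, and the empirical law of
$(x_e,\tau_e,v_e(M))$ converges weakly, in probability, to
$\dd x\,\nu(\dd\tau)\,\cN_\tau(\dd v)$.
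\end{enumerate}
\end{theorem}

\section{The Delaunay-tapered composite likelihood approach}\label{sec:CL}

\subsection{Objective functions and estimators}

The distribution function of $(M(x_i))_i$ is $e^{-V}$, where
\begin{equation}\label{eq:V}
V(y)=\E\max_ie^{W(x_i)-\gamma(x_i)-y_i}=\E\max_ie^{X_i-g_i/2-y_i}.
\end{equation}
Indeed, exponential tilting by the first Gaussian coordinate turns both
expectations into $\E\max_i\exp(X_i-X_1-a_{1i}^2/2-y_i)$. The last expression in
\eqref{eq:V} makes sense for every $g\in(0,\infty)^m$. Let $f(y;g)$ be the
corresponding density. Up to a Jacobian free of the parameters, the composite
log-likelihood of \cite{CR} is
\[
\ell_{m,N}(\sigma,\alpha)=\sum_{e}\log f\bigl((M(x_i))_i;\,g_e(\sigma,\alpha)\bigr).
\]
Given compact sets $\mathrm S_\sigma\subset(0,\infty)$ and
$\mathrm S_\alpha\subset(0,1)$, the estimators are any measurable choices
\[
\widehat\sigma_{m,N}\in\arg\max_{\sigma\in\mathrm S_\sigma}\ell_{m,N}(\sigma,\alpha_0),
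\qquad
\widehat\alpha_{m,N}\in\arg\max_{\alpha\in\mathrm S_\alpha}\ell_{m,N}(\sigma_0,\alpha).
\]

\subsection{Asymptotic score functions}

Let $D_i=2g_i\,\partial/\partial g_i$, and define the remainders $R_i$ by
$D_i\log f=H_i+R_i$.

\begin{proposition}\label{prop:score}
\begin{enumerate}[(a)]
\item For every $K$ there is $C$ such that $|R_i(y;g)|\le Ca\,(1+Q(y))$ for all
$y\in[-K,K]^m$, all $(\sigma,\alpha)$ and all sites with $a\le1$.
\item There is a continuous function $\Omega$ such that, as $\eps\downarrow0$,
\[
\eps^{-1}\sum_iR_i(t+\eps v;\eps^2G)\longrightarrow e^{-t}\,\Omega(v;G),
\]
locally uniformly in $(t,v,G)\in\R\times\R^m\times(0,\infty)^m$.
\item For every shape $\tau$,
$\int\Omega(v;G(\tau))\,\cN_\tau(\dd v)=-c_V(\tau)/2$.
\end{enumerate}
\end{proposition}

\subsection{Asymptotic properties of the estimators and discussion}

We keep the normalizations of \cite{CR},
\[
r_{2,N}=\tfrac{\sqrt3}3\sqrt{|E_N|}\,N^{-(2-\alpha_0)/4},\qquad
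r_{3,N}=\tfrac{\sqrt2}2\sqrt{|DT_N|}\,N^{-(2-\alpha_0)/4}.
\]
Both are equivalent to $\eps^{-1}=N^{\alpha_0/4}$.

\begin{theorem}\label{thm:main}
Let $\sigma_0$ and $\alpha_0$ be interior points of $\mathrm S_\sigma$ and
$\mathrm S_\alpha$, and put
\[
L_Z^\circ=L_Z-\frac12\int_{\bC}\frac{\dd x}{\eta(x)} .
\]
For $m=2,3$, as $N\to\infty$,
\[
r_{m,N}\bigl(\widehat\sigma_{m,N}^{\,2}-\sigma_0^2\bigr)
\toP\frac{c_{V_m}\sigma_0^2}{m-1}\,L_Z^\circ,
\qquad
\frac{r_{m,N}\log N}2\bigl(\widehat\alpha_{m,N}-\alpha_0\bigr)
\toP-\frac{c_{V_m}}{m-1}\,L_Z^\circ .
\]
The same holds for any roots of the score equations in $\mathrm S_\sigma$ and
$\mathrm S_\alpha$.
\end{theorem}

\begin{proposition}\label{prop:tail}
The variable $L_Z^\circ$ is centered, and $\P\{L_Z^\circ\le-t\}\ge c\,t\,e^{-Ct}$
for all $t>0$. Consequently it is neither constant nor Gaussian, and each of the
four convergences to \eqref{eq:printed} fails, for every $(\sigma_0,\alpha_0)$.
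\end{proposition}

The two differences with \eqref{eq:printed} have simple causes.

First, the correction to the score in Proposition~\ref{prop:score}(b) carries the
factor $e^{-t}=1/\eta(x_e)$. This factor is present in Propositions~4 and~5 of
\cite{CR}, but the proof of Theorem~6 there assigns a deterministic limit to the
averaged correction. In a fixed window, the average of $1/\eta(x_e)$ tends to the
random variable $\int_\bC\eta^{-1}$, and not to its mean $1$.

Second, a triangle has two free increments. The slope of the averaged score is
therefore $-(m-1)$, which gives the factor $1/2$ when $m=3$.

\section{Conclusion}

The four estimators converge at the rates found in \cite{CR}, and their limits
are explicit multiples of the single non-Gaussian variable $L_Z^\circ$. The
assumption $\alpha<1$ is essential to our argument, since the variances $g_i$ can
be negative for $\alpha>1$. As in \cite{CR}, joint estimation of the two
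parameters is not considered.

\begin{thebibliography}{99}

\bibitem{CR} N.~Chenavier and C.~Y.~Robert. Asymptotic properties of maximum
composite likelihood estimators for max-stable Brown--Resnick random fields over
a fixed-domain. arXiv:2503.05880, 2025. Statements are quoted from the version
dated June 30, 2026.

\bibitem{CRa} N.~Chenavier and C.~Y.~Robert. Central limit theorems for squared
increment sums of fractional Brownian fields based on a Delaunay triangulation in
$2D$. arXiv:2502.10583, 2025.

\bibitem{CRb} N.~Chenavier and C.~Y.~Robert. Limit theorems for squared increment
sums of the maximum of two isotropic fractional Brownian fields under
fixed-domain asymptotics. arXiv:2502.12184, 2025.

\bibitem{DVJ} D.~J.~Daley and D.~Vere-Jones. \emph{An Introduction to the Theory
of Point Processes}, Vol.~II, 2nd edition. Springer, 2008.

\bibitem{GH} D.~Geman and J.~Horowitz. Occupation densities. \emph{Ann. Probab.},
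8:1--67, 1980.

\bibitem{HD} R.~Huser and A.~C.~Davison. Composite likelihood estimation for the
Brown--Resnick process. \emph{Biometrika}, 100:511--518, 2013.

\bibitem{KSH} Z.~Kabluchko, M.~Schlather and L.~de~Haan. Stationary max-stable
fields associated to negative definite functions. \emph{Ann. Probab.},
37:2042--2065, 2009.

\bibitem{KR} S.~Karlin and Y.~Rinott. Classes of orderings of measures and
related correlation inequalities. I. Multivariate totally positive distributions.
\emph{J. Multivariate Anal.}, 10:467--498, 1980.

\bibitem{PRS} S.~A.~Padoan, M.~Ribatet and S.~A.~Sisson. Likelihood-based
inference for max-stable processes. \emph{J. Amer. Statist. Assoc.},
105:263--277, 2010.

\bibitem{PR} M.~Podolskij and M.~Rosenbaum. Asymptotic behavior of local times
related statistics for fractional Brownian motion. arXiv:1710.08208, 2017.

\bibitem{Robert} C.~Y.~Robert. Power variations for a class of Brown--Resnick
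processes. \emph{Extremes}, 23:215--244, 2020.

\bibitem{REZ} F.~R\"ottger, S.~Engelke and P.~Zwiernik. Total positivity in
multivariate extremes. \emph{Ann. Statist.}, 51:962--1004, 2023.

\bibitem{SW} R.~Schneider and W.~Weil. \emph{Stochastic and Integral Geometry}.
Springer, 2008.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:incr}}

We use the elementary covariance bounds of Lemma~\ref{lem:cov} in
Appendix~\ref{sec:lemmas}. We also use the following remark. If random measures
converge vaguely in probability, then they converge almost surely along
subsequences. They may therefore be tested against any \emph{random} function
which is bounded, compactly supported and almost everywhere continuous for the
limit. No independence is needed.

\step{Step 1. Reduction to finitely many fields without drift.}
By \eqref{eq:finite}, deleting the $Z_k$ with $k>K$ changes neither $M$ on
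$\bC^+$ nor the sets $\bC_{k,j}$, outside an event whose probability tends to $0$
as $K\to\infty$. We thus keep only $Z_1,\dots,Z_K$, and we condition on
$s_1,\dots,s_K$. Put
\[
q_e=1+\sum_{k\le K}Q_e(W_k),\qquad \omega_e=\max_{k\le K}\|v_e(W_k)\|_\infty .
\]
Each moment of $q_e$ and of $\kappa_e^{-1/2}\omega_e$ is bounded uniformly in $e$
and $N$. The last form of $Q$ in \eqref{eq:Q} gives
$Q(y\vee y')\le Q(y)+Q(y')$, so $Q_e(M+\gamma)\le q_e$.

Since $\gamma$ is Lipschitz on $\bC^+$, $c_{ij}\le a_{ij}^{-2}$ and $\alpha<1$,
we have, uniformly in $e$,
\[
Q_e(\gamma)^{1/2}\le C\delta_*^{1-\alpha/2}=o(\eps),\qquad v_e(\gamma)=o(1).
\]
Hence $|H_{e,i}(M)-H_{e,i}(M+\gamma)|\le o(\eps)\,q_e$. We may therefore drop
$\gamma$ and take $Z_k=s_k+W_k$. The first claim of (c) follows from
$\E\av{\kappa_eq_e^2}\le C$.

\step{Step 2. Decomposition.}
Let $k(e)$ be the index of the largest of the values $Z_k(x_e)$. Let
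$\mathcal A_e$ (resp.\ $\mathcal A_e'$) be the event that two (resp.\ three) of
these values lie in an interval of length $2\eps\omega_e$. Given all the
$v_e(W_k)$, the values $Z_k(x_e)$ are independent and Gaussian. Their conditional
variances are at least $c-C\delta_*^\alpha$, by Lemma~\ref{lem:cov}(ii). The
conditional probabilities of $\mathcal A_e$ and $\mathcal A_e'$ are thus at most
$C\eps\omega_e$ and $C\eps^2\omega_e^2$, and
\begin{equation}\label{eq:ties}
\E[q_e\I_{\mathcal A_e}]\le C\eps\kappa_e^{1/2},\qquad
\E[q_e\I_{\mathcal A_e'}]\le C\eps^2\kappa_e .
\end{equation}

For a function $F$ on $\R^m$ which is invariant under addition of scalars, for
$v_1=v_1'=0$ and for $w\in\R$, put
\[
\Psi_F(v,v',w)=F\bigl((w+v)\vee v'\bigr)-F(v)\I\{w>0\}-F(v')\I\{w\le0\}.
\]
This vanishes unless $w$ lies between $w_-=\min_i(v_i'-v_i)\le0$ and
$w_+=\max_i(v_i'-v_i)\ge0$. For $\mathbf v=(\tau,v,v')$, write
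$\Psi(\mathbf v,w)=\Psi_H(v,v',w)$, where $H$ is attached to the shape $\tau$.
Then $|\Psi|\le Q(v)+Q(v')$.

A field which is more than $2\eps\omega_e$ below the maximum at $x_e$ is maximal
at no vertex of $e$. Therefore, with
$\mathbf v_e^{k,j}=(\tau_e,v_e(W_k),v_e(W_j))$, almost surely
\begin{align}
H_{e,i}(M)&=H_{e,i}(W_{k(e)})+O(q_e\I_{\mathcal A_e}),\label{eq:dec1}\\
H_e(M)&=H_e(W_{k(e)})+\sum_{j<k}\I\{x_e\in\bC_{k,j}\}\,
\Psi\bigl(\mathbf v_e^{k,j},Z_{k\setminus j}(x_e)/\eps\bigr)
+O(q_e\I_{\mathcal A_e'}).\label{eq:dec2}
\end{align}

\step{Step 3. The one-trajectory term.}
We show that, for all uniformly bounded deterministic weights,
\begin{equation}\label{eq:one}
\av{b_eH_{e,i}(W_{k(e)})}=o_\P(\eps).
\end{equation}
Fix $k$ and condition on the other fields. Then $\I\{k(e)=k\}$ is a function of
$W_k(x_e)$. Moreover $H_{e,i}(W_k)=(1-p_i)(\xi_e^2-1)$, where $\xi_e$ is a unit
contrast on $e$ in the sense of Lemma~\ref{lem:cov}.

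Take two simplices with $|x_e-x_{e'}|\ge4\delta_*$, and put
$\theta=(\delta_*/|x_e-x_{e'}|)^\alpha$. Let $\zeta,\zeta'$ be the conditional
means of $\xi_e,\xi_{e'}$ given $Y=(W_k(x_e),W_k(x_{e'}))$. Their conditional
covariance is $\varrho=\E\xi_e\xi_{e'}-\E\zeta\zeta'$. By Lemma~\ref{lem:cov},
each of $\E\zeta^2$, $\E\zeta'^2$ and $|\varrho|$ is at most $C\theta$. The
residuals $\xi_e-\zeta$ and $\xi_{e'}-\zeta'$ are jointly Gaussian and
independent of $Y$, so
\[
\E\bigl[(\xi_e^2-1)(\xi_{e'}^2-1)\mid Y\bigr]
=(\zeta^2-\E\zeta^2)(\zeta'^2-\E\zeta'^2)+4\varrho\,\zeta\zeta'+2\varrho^2 .
\]
The $L^1$ norm of this variable is at most $C\theta^2$. For closer pairs we bound
it by a constant. Then \eqref{eq:count} with $p=2\alpha<2$ gives
\[
\E\Bigl[\av{b_e\I\{k(e)=k\}H_{e,i}(W_k)}^2\Bigr]\le C\delta_*^{2\alpha}=o(\eps^2).
\]
Summing over $k$ proves \eqref{eq:one}. Part (b) follows from \eqref{eq:ties},
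\eqref{eq:dec1} and \eqref{eq:one}, because
$\av{|b_e|\kappa_e^{1/2}}^2\le\av{b_e^2}\av{\kappa_e}\to0$.

\step{Step 4. The empirical measure near an interface.}
Fix $j<k$ and write $Z=Z_{k\setminus j}$, $\mathbf v_e=\mathbf v_e^{k,j}$ and
$\mathsf P(\dd\mathbf v)=\nu(\dd\tau)\cN_\tau(\dd v)\cN_\tau(\dd v')$. We claim
that, for every continuous compactly supported $\psi$,
\begin{equation}\label{eq:vague}
\eps^{-1}\av{\psi(x_e,\mathbf v_e,Z(x_e)/\eps)}\toP
\int\psi(x,\mathbf v,w)\,L_{k,j}(\dd x)\,\mathsf P(\dd\mathbf v)\,\dd w .
\end{equation}
Let $\psi_1(x,\tau)=\int\psi\,\cN_\tau(\dd v)\cN_\tau(\dd v')\dd w$ and
$\psi_2(x)=\int\psi_1\,\nu(\dd\tau)$. Both are continuous. Put
\[
T_e=\eps^{-1}\psi(x_e,\mathbf v_e,Z(x_e)/\eps),\qquad
T'_x=(2\eps)^{-1}\psi_2(x)\I\{|Z(x)|\le\eps\}.
\]
By Lemma~\ref{lem:lt}, $\int_\bC T'_x\,\dd x$ tends almost surely to the right
side of \eqref{eq:vague}. So it suffices to prove that
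$\E[(\av{T_e}-\int_\bC T'_x\,\dd x)^2]\to0$. Expand the square into three double
averages, and fix $r>0$.

Consider first two positions $x=x_e$ and $y=x_{e'}$ with $|x-y|>r$. Only shapes
in a compact set contribute. The three Gaussian vectors
\[
(v_e(W_k),v_e(W_j)),\qquad (v_{e'}(W_k),v_{e'}(W_j)),\qquad (Z(x),Z(y)),
\]
with the null first coordinates removed, then have bounded and uniformly
nondegenerate covariances. Their cross-covariances tend to $0$ uniformly, by
Lemma~\ref{lem:cov}. Hence their joint density differs from the product of their
densities by $o(1)$, uniformly. Let $\phi(x,y)$ be the density of $(Z(x),Z(y))$
at the origin. Substituting $Z(x)=\eps w$ and $Z(y)=\eps w'$, we obtain,
uniformly,
\begin{align*}
\E[T_eT_{e'}]&=\phi(x,y)\,\psi_1(x,\tau_e)\,\psi_1(y,\tau_{e'})+o(1).
\intertext{In the same way, for arbitrary $y\in\bC$ at distance more than $r$
from $x_e$ or from $x\in\bC$,}
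\E[T_eT'_y]&=\phi(x_e,y)\,\psi_1(x_e,\tau_e)\,\psi_2(y)+o(1),\\
\E[T'_xT'_y]&=\phi(x,y)\,\psi_2(x)\,\psi_2(y)+o(1).
\end{align*}
By Lemma~\ref{lem:design}(i), the three double averages over distant pairs have
the same limit $\iint_{|x-y|>r}\phi(x,y)\psi_2(x)\psi_2(y)\,\dd x\,\dd y$. They
cancel in the expanded square.

For positions $x,y$ with $|x-y|\le r$, Lemma~\ref{lem:cov}(i) bounds each of the
three expectations by
\[
C\eps^{-2}\,\P\{|Z(x)|\vee|Z(y)|\le C\eps\}
\le C(|x-y|\vee\delta)^{-\alpha}\le C(|x-y|\vee\delta_*)^{-1}.
\]
By \eqref{eq:count}, these pairs contribute at most $Cr$. Letting $r\to0$ proves
\eqref{eq:vague}.

We can now finish (c). The same factorization of densities, without $Z$, shows
that $\av{F(x_e,\tau_e,v_e(W_k))}$ has variance tending to $0$ for each
continuous compactly supported $F$. Its mean tends to
$\int F\,\dd x\,\nu(\dd\tau)\cN_\tau(\dd v)$. By the opening remark we may insert
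$\I\{Z_k(x_e)=M(x_e)\}$, since ties between fields occupy a Lebesgue-null set.
Summing over $k$ gives (c), because $v_e(M)=v_e(W_{k(e)})$ outside $\mathcal A_e$
and $\E\av{\I_{\mathcal A_e}}\to0$.

\step{Step 5. The crossing term.}
Let $\chi(\mathbf v)\in[0,1]$ be continuous with compact support. The function
$\I\{x\in\bC_{k,j}\}\chi(\mathbf v)\Psi(\mathbf v,w)$ is bounded and compactly
supported. It is continuous except where $w=0$ or $Z_l(x)=Z_k(x)\wedge Z_j(x)$
for some $l\ne j,k$. By Lemma~\ref{lem:lt} and the opening remark,
\eqref{eq:vague} holds for this function.

The crossing term vanishes outside $\mathcal A_e$. By Step~2 and the
Cauchy--Schwarz inequality, the part removed by $\chi$ has $L^1$ norm at most
\[
C\av{\E[(1-\chi(\mathbf v_e))q_e\omega_e]}
\le C\av{\E[1-\chi(\mathbf v_e)]}^{1/2}
\longrightarrow C\Bigl(\int(1-\chi)\,\dd\mathsf P\Bigr)^{1/2}.
\]
Let $\chi\uparrow1$, and note that $\Psi$ is integrable because
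$\int\kappa\,\dd\nu<\infty$. With \eqref{eq:ties}, \eqref{eq:dec2} and
\eqref{eq:one}, this gives
$\eps^{-1}\av{H_e(M)}\toP L_Z\int\Psi\,\dd\mathsf P\,\dd w$.

It remains to compute the constant. Take $F(y)=(y_i-y_l)^2$ and put $A=v_i-v_l$
and $A'=v_i'-v_l'$. As $w$ increases, the corresponding increment of
$(w+v)\vee v'$ moves linearly from $A'$ to $A$. It does so on an interval of
length $|A-A'|$ with midpoint $w_0=(v_i'+v_l'-v_i-v_l)/2$. Hence
\[
\int\Psi_F\,\dd w=-\tfrac16|A-A'|^3-w_0(A^2-A'^2).
\]
Let $v,v'$ be independent with law $\cN_\tau$. The last term is odd in $(v,v')$,
and $\E|A-A'|^3=8a_{il}^3/\sqrt\pi$. By \eqref{eq:Q} and linearity,
\begin{equation}\label{eq:cV}
\E\int\Psi_H(v,v',w)\,\dd w=c_V(\tau).
\end{equation}
This proves (a). \eop

\subsection{Proof of Proposition \ref{prop:score}}

\step{Step 1. The leading term.}
Let $\lambda$ be the density on $\R^m$ of the image of $e^{-s}\dd s\otimes\P$
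under $s+X-g/2$. By \eqref{eq:V}, $V(y)=\int_{z\not\le y}\lambda(z)\,\dd z$. For
a nonempty $B\subset\{1,\dots,m\}$, let $\lambda_B(y)$ be the integral of
$\lambda$ over the face
\[
\mathcal F_B=\{z\le y:z_i=y_i\text{ for }i\in B\}.
\]
For the full set, this means $\lambda(y)$. Differentiating $e^{-V}$ gives the
usual sum over partitions,
\[
f=e^{-V}\lambda\,(1+\Sigma),\qquad
\Sigma=\frac1\lambda\sum_{|\pi|\ge2}\ \prod_{B\in\pi}\lambda_B ,
\]
where $\pi$ runs over the partitions of $\{1,\dots,m\}$ with at least two blocks.

The integral over $s$ which defines $\lambda$ is Gaussian. It gives
\begin{equation}\label{eq:lambda}
2\log\lambda(z)=-Q(z)+\log\frac{h}{(2\pi)^{m-1}\prod_ig_i}
-\sum_iz_i+(m-2)\bar z+\frac{(m-2)^2h-\sum_ig_i}4 .
\end{equation}
We have $D_iQ=-2u_i^2$, $D_i\log h=2p_i$ and $D_i\bar z=-2p_i(z_i-\bar z)$.
Therefore
\begin{equation}\label{eq:Dlambda}
D_i\log\lambda(z)=H_i(z)-(m-2)\,p_i(z_i-\bar z)+O(\max_jg_j).
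\end{equation}
The middle terms sum to zero over $i$, and each is at most $a\sqrt{Q(z)}$ in
absolute value. In particular, $|D_i\log\lambda|\le C(1+Q)$ on all of $\R^m$ when
$a\le1$. Writing $X_i$ in \eqref{eq:V} as $\sqrt{g_i}$ times a standard variable,
we also get
\[
|D_iV|\le\E\bigl[|X_i-g_i|\,e^{X_i-g_i/2-y_i}\bigr]\le a\,e^{-y_i}.
\]
For (a), it remains to show that $|D_i\Sigma|\le Ca(1+Q(y))$.

\step{Step 2. Merging two blocks.}
For a partition $\pi$ and $p\in\{0,1\}$, let
\[
J_\pi^p=\int_{\prod_{B\in\pi}\mathcal F_B}
\Bigl(1+\sum_{B\in\pi}Q(z^B)\Bigr)^p\prod_{B\in\pi}\lambda(z^B)\,\dd z^B .
\]
We claim that, if $\pi'$ is obtained from $\pi$ by merging two blocks $B$ and
$B'$, then
\begin{equation}\label{eq:merge}
J_\pi^p\le Ca\,J_{\pi'}^p .
\end{equation}

For $z\in\mathcal F_B$ and $z'\in\mathcal F_{B'}$, put
$z^+=z\vee z'\in\mathcal F_{B\cup B'}$ and $z^-=z\wedge z'\le y$. At most one
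index lies outside $B\cup B'$. So the domain splits into at most two pieces, on
each of which $(z,z')\mapsto(z^+,z^-)$ permutes the free coordinates. By the last
form of $Q$ in \eqref{eq:Q},
\[
Q(z)+Q(z')=Q(z^+)+Q(z^-)+2T,\qquad
T=\sum_{i<j}c_{ij}\bigl[(z_i-z_i')(z_j'-z_j)\bigr]_+ .
\]
By \eqref{eq:lambda}, $\log\lambda+Q/2$ is affine. Since $z+z'=z^++z^-$, it
follows that
\[
\lambda(z)\lambda(z')=\lambda(z^+)\lambda(z^-)\,e^{-T}.
\]
For $i\in B$ and $j\in B'$, the bracket in $T$ equals $(y_i-z_i^-)(y_j-z_j^-)$.
Lemma~\ref{lem:star} then gives $T\ge c\,t^2/a^2$, where $t=\min_l(y_l-z_l^-)$.

The weight in $J_\pi^p$ is at most the weight in $J_{\pi'}^p$ multiplied by
$(1+Q(z^-))(1+2T)$. Also $(1+2T)e^{-T}\le4e^{-T/2}$. Hence
\[
J_\pi^p\le C\,J_{\pi'}^p\int_{z^-\le y}(1+Q(z^-))\,e^{-ct^2/a^2}\lambda(z^-)\,\dd z^- .
\]
Write $z^-=s+X-g/2$ and change the variable $s$ into $t$. The last integral
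becomes
\[
\E\Bigl[\bigl(1+Q(X-g/2)\bigr)\max_ie^{X_i-g_i/2-y_i}\Bigr]
\int_0^\infty e^{t-ct^2/a^2}\,\dd t\le Ca .
\]
This proves \eqref{eq:merge}.

Applying \eqref{eq:merge} once or twice gives
$J_\pi^p\le Ca\,(1+Q(y))^p\lambda(y)$ whenever $|\pi|\ge2$. Thus $\Sigma\le Ca$.
Differentiating under the Gaussian integrals, we obtain
\[
|D_i\Sigma|\le\frac C{\lambda(y)}\sum_{|\pi|\ge2}J_\pi^1+C(1+Q(y))\,\Sigma
\le Ca\,(1+Q(y)).
\]
This proves (a).

\step{Step 3. Rescaling.}
Let $y=t+\eps v$ and $g=\eps^2G$. From now on $X_i$ has variance $G_i$, density
$\varphi_i$ and distribution function $\Phi_i$. The substitution $s=t+\eps w$
gives $\lambda_B(y)=e^{-t}\eps^{1-|B|}k_B(v;G,\eps)$, where
\[
k_B(v;G,\eps)=\int_\R e^{-\eps w}
\prod_{i\in B}\varphi_i\bigl(v_i-w+\tfrac\eps2G_i\bigr)
\prod_{i\notin B}\Phi_i\bigl(v_i-w+\tfrac\eps2G_i\bigr)\,\dd w .
\]
This function is positive and smooth on $\R^m\times(0,\infty)^m\times\R$. We
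write $k_B(v)$ for its value at $\eps=0$, and $k(v)$ when $B$ is the full set.

Since $V(y+s)=e^{-s}V(y)$, we have $V=\sum_i\lambda_{\{i\}}$. Hence
$-V+\log(1+\Sigma)$ extends to a smooth function of $(t,v,G,\eps)$ near
$\eps=0$. By \eqref{eq:V} and the definition of $\Sigma$, its Taylor expansion is
$-e^{-t}+\eps e^{-t}\rho(v;G)+O(\eps^2)$, with
\[
\rho(v;G)=-\E\max_i(X_i-v_i)+\frac1{2k(v)}\sum_Bk_B(v)k_{B^c}(v).
\]
Here $B$ runs over the nonempty proper subsets. By smoothness, the expansion can
be differentiated in $G$, locally uniformly. Together with \eqref{eq:Dlambda},
this proves (b) with $\Omega=D\rho$, where
$D=\sum_i2G_i\,\partial/\partial G_i$.

\step{Step 4. The mean of $\Omega$.}
Let $G=G(\tau)$, let $v,v'$ be independent with law $\cN_\tau$, and let
$F\in\{1,H\}$. On $\{v_1=0\}$, the function $k$ is the density of $\cN_\tau$. On
$\R^m$, it is the density of $w+v$ under $\dd w\otimes\cN_\tau$.

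Restrict the measure $k(z)k(z')\,\dd z\,\dd z'$ to the pairs for which neither
$z\le z'$ nor $z'\le z$. Splitting according to $B=\{i:z_i>z_i'\}$, we see that
its image under $y=z\vee z'$ has density $\sum_Bk_Bk_{B^c}$. Integrating
$F(y)\I\{0\le y_1\le1\}$ against this image gives
\[
\E\Bigl[\frac{F(v)}{k(v)}\sum_Bk_B(v)k_{B^c}(v)\Bigr]
=\E\int_{w_-}^{w_+}F\bigl((w+v)\vee v'\bigr)\,\dd w ,
\]
where $w_\pm$ are as in the definition of $\Psi_F$. The first term of $\rho(v;G)$
equals $-\E[w_+\mid v]$, and by symmetry $\E[w_+F(v)]=-\E[w_-F(v')]$. Therefore
\[
\E[\rho(v;G)F(v)]=\frac12\,\E\int\Psi_F(v,v',w)\,\dd w .
\]

For $F=1$ this says that $\int_{\{v_1=0\}}\rho\,k=0$, for every value of
$\sigma$. Apply $D=\sigma\partial_\sigma$ under the integral. This is legitimate
because $\Sigma\le Ca$ and (a) give $|\rho|+|D\rho|\le C(1+|v|^2)$, locally
uniformly in $\sigma$. Since $D\log k=H$, \eqref{eq:cV} yields
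\[
\E\,\Omega(v;G)=-\E[\rho(v;G)H(v)]=-c_V(\tau)/2 .
\]
This proves (c). \eop

\subsection{Proof of Theorem \ref{thm:main}}

\step{Step 1. A common parametrization.}
Put $\vartheta=\log(\sigma^2/\sigma_0^2)$ in the scale problem and
$\vartheta=(\alpha-\alpha_0)\log\delta$ in the smoothness problem. The unknown
parameter ranges over the convex hull of $\mathrm S_\sigma$ or
$\mathrm S_\alpha$. We write $Q_e(\vartheta)$, $H_{e,i}(\vartheta)$ and
$R_{e,i}(\vartheta)$ for the values at the observations $(M(x_i))_i$ and the
variances $g_e(\vartheta)$. Define $b_{e,i}$ by
\[
\frac{\dd}{\dd\vartheta}\log g_{e,i}=1+b_{e,i}(\vartheta).
\]
In the scale problem $b_{e,i}=0$. In the smoothness problem,
Lemma~\ref{lem:star} gives $b_{e,i}=(\log(d_i/\delta)+O(1))/\log\delta$ and
$b_{e,i}'=O(\log^{-2}N)$. Now $1/\kappa_e\le d_i/\delta\le\kappa_e\wedge\log N$
and $\kappa_e\le n\av{\kappa_e}\le CN$. So, in both problems and uniformly in
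$e,i,\vartheta$,
\begin{equation}\label{eq:b}
b_{e,i}\ge-o(1),\qquad
|b_{e,i}|+|b_{e,i}'|\le\beta_e:=\frac{C\log\kappa_e}{\log N}\le C,\qquad
\av{\beta_e^2}\to0 .
\end{equation}
By Theorem~\ref{thm:incr}(a), (c) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lln}
\av{Q_e(0)}\toP m-1,\qquad \av{\beta_e(1+Q_e(0))}\toP0 .
\end{equation}
The normalized score is
$\frac2n\frac{\dd}{\dd\vartheta}\ell_{m,N}=\mathcal H(\vartheta)+\mathcal R(\vartheta)$,
where
\[
\mathcal H=\Bigl\langle\sum_i(1+b_{e,i})H_{e,i}\Bigr\rangle,\qquad
\mathcal R=\Bigl\langle\sum_i(1+b_{e,i})R_{e,i}\Bigr\rangle .
\]

\step{Step 2. Consistency.}
The field $M$ is almost surely bounded on $\bC^+$, and $a\to0$ uniformly in $e$
and $\vartheta$. Proposition~\ref{prop:score}(a) thus gives
$|\mathcal R(\vartheta)|\le o_\P(1)\av{1+Q_e(\vartheta)}$, uniformly in
$\vartheta$.

Fix $t>0$. For large $N$ we have $1+b_{e,i}\ge1/2$. The second form of $Q$ in
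\eqref{eq:Q} then shows that $Q_e(\vartheta)\le e^{-t/2}Q_e(0)$ for
$\vartheta\ge t$, and $Q_e(\vartheta)\ge e^{t/2}Q_e(0)$ for $\vartheta\le-t$.
Recall that $H_i=u_i^2-(1-p_i)$. By \eqref{eq:b} and \eqref{eq:lln},
\begin{align*}
\sup_{\vartheta\ge t}\,(\mathcal H+\mathcal R)&\le(m-1)(e^{-t/2}-1)+o_\P(1),\\
\inf_{\vartheta\le-t}(\mathcal H+\mathcal R)&\ge(m-1)(e^{t/2}-1)-o_\P(1).
\end{align*}
With probability tending to one, the likelihood therefore increases strictly up
to $-t$ and decreases strictly from $t$ on. For small $t$, the interval $[-t,t]$
is interior to the parameter set. Hence any maximizer $\widehat\vartheta$ is a
root of the score with probability tending to one, and any root satisfies
$\widehat\vartheta\toP0$.

\step{Step 3. The Gaussian part of the score.}
Direct differentiation gives
\[
D_ju_i=2\sqrt{p_ip_j}\,u_j-\I\{i=j\}u_i,\qquad D_jp_i=2p_i(p_j-\I\{i=j\}).
\]
So $|D_jH_i|\le C(1+Q)$, while $\sum_{i,j}D_jH_i=-2Q$. By \eqref{eq:b},
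\[
\mathcal H'(\vartheta)=-\av{Q_e(\vartheta)}
+O\bigl(\av{\beta_e(1+Q_e(\vartheta))}\bigr),\qquad
Q_e(\vartheta)=e^{O(|\vartheta|)}Q_e(0).
\]
Theorem~\ref{thm:incr}(a), (b) gives $\eps^{-1}\mathcal H(0)\toP c_{V_m}L_Z$. By
the mean value theorem and \eqref{eq:lln},
\begin{equation}\label{eq:H}
\mathcal H(\widehat\vartheta)=\eps\bigl(c_{V_m}L_Z+o_\P(1)\bigr)
-\bigl(m-1+o_\P(1)\bigr)\widehat\vartheta .
\end{equation}

\step{Step 4. The remainder.}
Let $Y_e=\eps^{-1}\sum_i(1+b_{e,i})R_{e,i}$, evaluated at $\widehat\vartheta$.
The observations on $e$ are $M(x_e)+\eps v_e(M)$, and
$g_{e,i}(\widehat\vartheta)=\eps^2G_i(\tau_e)e^{O(|\widehat\vartheta|)}$. By
Proposition~\ref{prop:score}(a),
\[
|Y_e|\le O_\P(1)\,\kappa_e^{1/2}(1+Q_e(0))
\]
uniformly in $e$. So $\av{Y_e^2}=O_\P(1)$, by Theorem~\ref{thm:incr}(c). Likewise
$|\Omega(v;G(\tau))|\le C\kappa(\tau)^{1/2}(1+Q(v))$, which is integrable for
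$\nu(\dd\tau)\cN_\tau(\dd v)$.

Let $\chi(\tau,v)\in[0,1]$ be continuous with compact support, and put
$\chi_e=\chi(\tau_e,v_e(M))$. By Proposition~\ref{prop:score}(a), (b) and
\eqref{eq:b},
\[
Y_e=e^{-M(x_e)}\,\Omega\bigl(v_e(M);G(\tau_e)\bigr)+o_\P(1),
\]
uniformly over the simplices with $\chi_e\ne0$. Since $M$ is continuous,
Theorem~\ref{thm:incr}(c) gives
\[
\av{\chi_eY_e}\toP\int_\bC e^{-M(x)}\dd x
\int\chi\,\Omega\;\nu(\dd\tau)\cN_\tau(\dd v).
\]
Moreover $|\av{(1-\chi_e)Y_e}|^2\le\av{1-\chi_e}\av{Y_e^2}$, and the limit of
$\av{1-\chi_e}$ tends to $0$ as $\chi\uparrow1$. By
Proposition~\ref{prop:score}(c), we conclude that
\begin{equation}\label{eq:R}
\eps^{-1}\mathcal R(\widehat\vartheta)\toP
-\frac{c_{V_m}}2\int_\bC\frac{\dd x}{\eta(x)} .
\end{equation}

The score vanishes at $\widehat\vartheta$, so \eqref{eq:H} and \eqref{eq:R} give
$\eps^{-1}\widehat\vartheta\toP c_{V_m}L_Z^\circ/(m-1)$. The theorem follows
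because $\eps\,r_{m,N}\to1$ and, in the two problems respectively,
\[
\widehat\sigma_{m,N}^{\,2}-\sigma_0^2=\sigma_0^2(e^{\widehat\vartheta}-1),\qquad
\tfrac12\log N\,(\widehat\alpha_{m,N}-\alpha_0)=-\widehat\vartheta .
\]
\eop

\subsection{Proof of Proposition \ref{prop:tail}}

The variable $1/\eta(x)$ is standard exponential, so $\E L_Z^\circ=0$ by
Lemma~\ref{lem:lt}.

Let $\mathcal A=\{z:\max_\bC z\ge0\}$, which has finite $\mu$-measure. Let
$\mathcal B=\{z:0<z<b\text{ on }\bC\}$, with $b$ so large that
$\mu(\mathcal B)>0$. Shifting a set of functions by $-\log t$ multiplies its
measure by $t$. So, with probability $t\mu(\mathcal B)e^{-t\mu(\mathcal A)}$,
exactly one $Z_k$ lies in $\mathcal A-\log t$, and it lies in
$\mathcal B-\log t$. On this event that function exceeds all the others on $\bC$
by a positive margin, so $L_Z=0$. Also $1/\eta\ge te^{-b}$ on $\bC$, so
$L_Z^\circ\le-te^{-b}/2$. This proves the tail bound, which no constant or
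Gaussian variable satisfies.

Limits in probability are unique and $c_{V_m}\ne0$. By Theorem~\ref{thm:main},
any one of the convergences to \eqref{eq:printed} would therefore force
$L_Z^\circ=(m-1)(L_Z-\frac12)\ge-1$ almost surely. This contradicts the tail
bound. \eop

\section{Technical lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:design}}

The Delaunay edges and triangles of $P_1$ have intensities $3$ and $2$
\cite[Theorem~10.2.9]{SW}. Up to translation, the typical triangle has vertices
$ru_1,ru_2,ru_3$, where $r>0$ and the unit vectors $u_i$ have joint density
proportional to $r^3e^{-\pi r^2}\operatorname{area}(u_1,u_2,u_3)$
\cite[Theorem~10.4.4]{SW}. This area is at most $\min_{i<j}|u_i-u_j|$, so
$\int\kappa\,\dd\nu<\infty$ for triangles. The same holds for edges, because each
edge is a side of two triangles, whose $\kappa$ is at least its own.

The first vertices, marked by the shapes, form a stationary marked point process.
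It is ergodic, being a factor of $P_1$. The mean ergodic theorem
\cite[Section~12.2]{DVJ} states that, for a rectangle $A\subset\bC$ and
$F\in L^1(\nu)$, the sum $N^{-1}\sum_e\I\{x_e\in A\}F(\tau_e)$ converges in $L^1$
to the intensity times $|A|\int F\,\dd\nu$. A diagonal extraction over countably
many $A$ and $F$ gives (i).

For (ii), tile the plane by squares of side $\delta_*/4$. The number of sites in
a tile is Poisson with mean $(\log N)^2/16$. By Chernoff's bound, with
probability tending to one, each of the $O(N)$ tiles meeting $\bC^+$ contains
between $1$ and $(\log N)^2$ sites. Along a further subsequence, this holds
almost surely for large $N$.

Each simplex is inscribed in a disc with no site in its interior. If the diameter
of this disc exceeded $\delta_*$, it would contain a disc of diameter $\delta_*$
with $x_e$ on its boundary. It would then contain the tile of the centre of that
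smaller disc, which is impossible. So all simplices have diameter at most
$\delta_*$.

The simplices with $|x_e-y|\le r$ thus have their vertices in $\bC^+$, within
distance $2r$ of $y$. There are at most $CNr^2$ such sites. By planarity there
are at most $CNr^2$ such simplices. Summing over dyadic annuli gives
\eqref{eq:count}. \eop

\subsection{Proof of Lemma \ref{lem:lt}}

Since $\iint_{\bC^2}|x-y|^{-\alpha/2}\dd x\,\dd y<\infty$, the occupation measure
of $W_k-W_j$ on $\bC$ is almost surely absolutely continuous
\cite[Section~22]{GH}. Disintegrate Lebesgue measure on $\bC$ as
$\int\Lambda_t\,\dd t$, with $\Lambda_t$ carried by $\{W_k-W_j=t\}$. Apply
Lebesgue's differentiation theorem to a countable dense set of continuous test
functions. It shows that, for almost every $t$, the measures
$(2r)^{-1}\I\{|W_k-W_j-t|\le r\}\dd x$ converge weakly to $\Lambda_t$. The level
$s_j-s_k$ has a density and is independent of the fields, so we may take
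$L_{k,j}=\Lambda_{s_j-s_k}$.

Given $W_j$, $W_k$ and all the $s_i$, the variable $Z_l(x)$ has a continuous law
for each $x\in\bC$ and $l\ne j,k$. By Fubini's theorem, $L_{k,j}$ does not charge
$\{Z_l=Z_k\wedge Z_j\}$. By \eqref{eq:finite}, these sets cover the boundary of
$\bC_{k,j}$ relative to $\bC$. The portmanteau theorem gives the formula for
$L_Z$.

Write $L_{z-z'}$ for the local time measure of $z-z'$ at zero. Since $M(x)$ is
standard Gumbel, the Mecke formula gives
\[
\E L_Z=\frac12\iint\mu(\dd z)\mu(\dd z')\int_\bC\exp(-e^{-z(x)})\,L_{z-z'}(\dd x).
\]
For $z'=s+W-\gamma$, the disintegration yields
$\int e^{-s}L_{z-z'}(\dd x)\,\dd s=e^{W(x)-\gamma(x)-z(x)}\dd x$, whose mean is
$e^{-z(x)}\dd x$. Under $\mu$, the value $z(x)$ has intensity $e^{-t}\dd t$.
Hence $\E L_Z=\frac12\int e^{-2t}\exp(-e^{-t})\,\dd t=\frac12$. \eop

\subsection{Proof of Lemma \ref{lem:star}}

By the triangle inequality,
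$g_i=\frac12\sigma^2d_i^\alpha(1+s^\alpha-t^\alpha)$ for some $s\ge1$ and $t>0$
which depend only on the sites and satisfy $|s-t|\le1$. For $m=2$, take $s=t=1$.
Concavity gives $t^\alpha\le s^\alpha+\alpha$ and $s^\alpha\le t^\alpha+1$. So
the last factor lies in $[1-\alpha,2]$.

For $l=1,2$, the function $x^\alpha\log^lx$ is bounded on $(0,2]$ and Lipschitz
on $[1,\infty)$, uniformly for $\alpha$ in a compact subset of $(0,1)$. The first
two $\alpha$-derivatives of $s^\alpha-t^\alpha$ are therefore bounded. This
proves the claims on $g_i$.

Next, $h\le g_ig_j/(g_i+g_j)$ gives $c_{ij}\le a_{ij}^{-2}$. Finally, one of any
two indices $i,j$ is an endpoint of a shortest side. Hence
$g_i\wedge g_j\le C\min_lg_l\le Ch$. As $g_i\vee g_j\le a^2$, we get
$c_{ij}\ge c\,a^{-2}$. \eop

\subsection{Covariance bounds}

A \emph{unit contrast} on a simplex $e$ is a variable $\xi=\sum_it_iW(x_i)$ with
$\sum_it_i=0$ and $\Var\xi=\sum_it_i^2g_i=1$.

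\begin{lemma}\label{lem:cov}
Let $x,y\in\bC$, and let $\xi,\xi'$ be unit contrasts on $e,e'$.
\begin{enumerate}[(i)]
\item The covariance matrix of $(W(x),W(y))$ has eigenvalues at least
$c|x-y|^\alpha$.
\item $|\E[\xi W(y)]|\le C\delta_*^{\alpha/2}$.
\item If $|x_e-x_{e'}|\ge4\delta_*$, then
$|\E[\xi\xi']|\le C(\delta_*/|x_e-x_{e'}|)^{2-\alpha}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Apply Lemma~\ref{lem:star} to the sites $(x,y,x_0)$, for which $d_1=d_2=|x-y|$.
Since $W(x_0)=0$, we get $\Var(t_1W(x)+t_2W(y))\ge g_1t_1^2+g_2t_2^2$. This
proves (i).

Let $l$ minimize $g_l$. Then $\xi=\sum_{i\ne l}t_i(W(x_i)-W(x_l))$, and
$t_i^2a_{il}^2\le2t_i^2g_i\le2$. So it suffices to prove (ii) and (iii) for
normalized increments along sides, of lengths $d,d'\le\delta_*$.

Because $|\cdot|^\alpha$ is subadditive, the covariance of an increment with
$W(y)$ is at most $\sigma^2d^\alpha$ in absolute value. The covariance of two
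increments is a mixed second difference of $\frac12\sigma^2|\cdot|^\alpha$. Under
the assumption of (iii), it is thus at most $C\,d\,d'\,|x_e-x_{e'}|^{\alpha-2}$ in
absolute value. Dividing by the standard deviations $\sigma d^{\alpha/2}$ and
$\sigma d'^{\alpha/2}$ gives (ii) and (iii). \eop

\end{document}
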